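# The Price of Hiding Signs from Every Predictor: A Multicut Threshold for Well-Connected Signed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many signs an attacker must remove from a signed network to hide the signs of target links when the defender may use any prediction method. We work in the two-camp model of structural balance: each sign independently agrees with the camps with a known probability $(1+\theta)/2$, and links stay visible after their signs are removed. On every $n$-node network with edge connectivity $\omega(\theta^{-2}\log^7 n)$, the answer is $(1\pm o(1))\theta$ times the size of a minimum multicut of the targets. Above this budget, an attack leaves nothing to be learned about any target. Below it, with high probability, a polynomial-time predictor names a nonempty set of targets and gets a $1-o(1)$ fraction of them right, whichever signs were removed. More generally, on these networks, removing $k$ signs is worth about as much as deleting $k/\theta$ links from a noiseless network.**

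## I. Introduction

A growing literature asks how the members of a social network can evade the tools used to analyze it [1], [2]. Godziszewski et al. [3], [4] brought this question to signed networks. Their attacker removes some signs in order to hide the signs of a set of target links, and they showed that doing so optimally is NP-hard for local and global similarity measures. Attacks on other trust predictors followed [5], [6]. In these works the attack is aimed at particular prediction methods, and defeating one method gives no assurance against another. The underlying question therefore remains: how many removals does it take to hide the signs from everyone?

This question needs a model of how signs are related. We use the standard noisy form of balance theory [7], in which the nodes form two camps and each sign agrees with the camps with bias $\theta$. Recovery of the camps is well studied in this model. Abbe et al. [8] analyzed semidefinite recovery under expansion assumptions, and Chen et al. [9] related information-theoretic recovery to the minimum cut. Makarychev et al. [10] and Guruswami et al. [11] gave efficient algorithms with approximate guarantees on arbitrary graphs. Robustness to adversarial changes has been studied for random block models [12], [13]. To our knowledge, no earlier work gives a sharp removal budget for a general network and target set.

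We give such a budget for all networks of sufficiently large polylogarithmic edge connectivity, with $\theta$ fixed. Let $R(b)$ be the least number of target pairs that remain connected after at most $b$ links are deleted. For any fixed $\eta,\rho\in(0,1/2)$ we prove the following, with high probability.

- With $k$ removals, the attacker can perfectly hide all but $R((1-\eta)k/\theta)$ targets (Theorem 1).
- After any $k$ removals, a polynomial-time predictor lists at least $R((1+\eta)k/\theta)$ targets and errs on at most a fraction $\rho$ of them (Theorem 2).

Hiding all the targets thus costs about $\theta$ times the minimum multicut. This quantity is NP-hard to compute, yet the defender enforces it in polynomial time. For arbitrary networks, the second statement holds after adding $n\,\mathrm{polylog}\,n$ to the argument of $R$, and a linear term is unavoidable.

The attack is elementary, in the spirit of erasure mechanisms for perfect privacy [14]. The main work is the predictor. As in robust estimation [15], [16], it searches a convex relaxation for completions of the data that look unattacked. The direct analysis of this relaxation forces the attacker to pay only for a fractional multicut, which can be logarithmically smaller than an integral one [21]. Our main new step, Lemma 3, closes this gap by testing the relaxation against a whole family of exponential kernels. We also use shortcut graphs, an idea of Anari and Oveis Gharan [17], spectral concentration as in [18], [11], Schoenberg's kernels [19], and the random shifts of Miller, Peng and Xu [20].

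## II. Background

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes and $m$ links. Every node has a *camp* $x_v\in\{\pm1\}$, and the *balanced sign* of a pair $p=\{u,v\}$ is $x_p=x_ux_v$. The sign of a link $e$ is
$$\sigma(e)=z_ex_e,$$
where the $z_e\in\{\pm1\}$ are independent with mean $\theta\in(0,1]$.

A graph is $\Lambda$*-edge-connected* if every cut has at least $\Lambda$ links. For a set $H$ of $h\ge1$ node pairs, $R(b)$ is defined as above. The *minimum multicut* $\mathrm{mc}$ is the least $b$ with $R(b)=0$.

For a function $f$ on pairs, write $f(S)=\sum_{e\in S}f_e$. For a weighted graph $Q$ on $V$, write $Q[f]=\sum_{\{u,v\}}Q_{uv}f_{uv}$. Put
$$J_{uv}=\mathbf 1_u\mathbf 1_v^{\top},\qquad L_{uv}=J_{uu}+J_{vv}-J_{uv}-J_{vu},\qquad L_Q=\sum_{\{u,v\}}Q_{uv}L_{uv}.$$
A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Such matrices are closed under the entrywise product $\circ$, and each such $K$ satisfies $\langle L_{uv},K\rangle=2(1-K_{uv})$.

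We use two standard results.

- **Tree packing** (Tutte and Nash-Williams; see [22]). A $\Lambda$-edge-connected graph has $\lfloor\Lambda/2\rfloor$ link-disjoint spanning trees, and they can be found in polynomial time.
- **Matrix Hoeffding inequality** [23, Thm. 1.3]. Let $Z_i$ be independent, centered, symmetric $n\times n$ random matrices with $Z_i^2\preceq A_i^2$ for fixed symmetric $A_i$. Then
$$\Pr\Big[\big\|\textstyle\sum_iZ_i\big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2}{8\|\sum_iA_i^2\|}\Big).$$

## III. Attack Model

The attacker knows $G$, the target set $H$, the camps and all the signs. It removes the signs of a set $C\subseteq E$. As in [3], the links themselves remain visible. The defender's *view* consists of $G$, $H$, $\theta$, $C$ and the signs on $E\setminus C$.

A prediction for $p\in H$ is *correct* if it equals $x_p$. If the actual sign of the target is drawn like the other signs, a correct prediction matches it with probability $(1+\theta)/2$, which is the best possible.

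**Problem 1** (HIDING SIGNS FROM EVERY PREDICTOR)**.** *Remove at most $k$ signs so that as many targets as possible are hidden. A target $p$ is hidden if, for uniformly random camps, $x_p$ is independent of the view.*

**Problem 2** (PREDICTING SIGNS UNDER ATTACK)**.** *Given the view, output as long a list of targets as possible, with a prediction for each, so that at most a fraction $\rho$ of the predictions is incorrect.*

A nonempty list shows that the attacker has not neutralized all the targets. The bound $\rho$ limits how many of the listed predictions it can reverse. Throughout, $\eta,\rho\in(0,1/2)$, and numerical inputs to algorithms are rational.

## IV. Budget Analysis

### A. The Attack

**Theorem 1.** *For every $G$, $H$ and $k$, there is a randomized attack that hides all but $R((1-\eta)k/\theta)$ targets and removes more than $k$ signs with probability at most $e^{-\eta^2k/2}$.*

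*Proof.* Choose $M\subseteq E$ with $|M|\le(1-\eta)k/\theta$ attaining $R((1-\eta)k/\theta)$. For each $e\in M$ with $z_e=+1$, independently remove the sign of $e$ with probability $2\theta/(1+\theta)$.

Each link of $M$ now shows no sign with probability $\theta$, and shows each of the two signs with probability $(1-\theta)/2$, regardless of $x$. So the law of the view depends on $x$ only through $(x_e)_{e\notin M}$. Suppose that $p$ is disconnected in $G-M$. Swapping the camps in the component of one endpoint preserves this law and reverses $x_p$. Hence $p$ is hidden.

Finally, $|C|$ is binomial with mean at most $(1-\eta)k$, and Bernstein's inequality gives the tail bound. □

To respect the budget with certainty, the attacker can do nothing when $|C|>k$. This changes the joint law of the camps and the view by at most $e^{-\eta^2k/2}$ in total variation.

### B. The Defense

Our main result matches Theorem 1. Fix the parameters
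$$\ell=\lceil\log_2n\rceil,\qquad\gamma=\frac{\rho}{4+2\lceil\ln h\rceil},\qquad\beta=\Big\lceil\frac8\gamma\ln\frac{16h}{\eta}\Big\rceil,\qquad\varepsilon=\frac{\eta\theta}{32\beta},$$
$$\Lambda=\Big\lceil\frac{576\,\ell^3}{\varepsilon^2}\Big\rceil=O\Big(\frac{\log^3n\,\log^4(2h/\eta)}{(\theta\eta\rho)^2}\Big).$$

**Theorem 2.** *There is a deterministic polynomial-time predictor with the following property. Let $G$ be $\Lambda$-edge-connected, and let $H$ and $x$ be arbitrary. With probability at least $1-n^{-2}$ over the noise, simultaneously for all $C\subseteq E$:*

1. *the predictor lists at least $R((1+\eta)|C|/\theta)$ targets;*
2. *at most a fraction $\rho$ of its predictions is incorrect.*

The proof is in Section V. The length of the list is essentially optimal, even with unlimited computation. Under the attack of Theorem 1, a prediction for a hidden target is incorrect with conditional probability $1/2$. So if a predictor's expected number of errors is at most $\rho$ times its expected list length, that expected length is at most $R((1-\eta)k/\theta)/(1-2\rho)$.

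**Corollary 1.** *Let $G$ be $\Lambda$-edge-connected.*

1. *If $k<\theta\,\mathrm{mc}/(1+\eta)$, then with probability at least $1-n^{-2}$, no removal of at most $k$ signs stops the predictor from returning a nonempty list with error fraction at most $\rho$.*
2. *If $k\ge\theta\,\mathrm{mc}/(1-\eta)$, then some attack hides every target and stays within the budget with probability at least $1-n^{-2}$.*

*Proof.* In the first case $R((1+\eta)|C|/\theta)\ge1$. In the second, $R((1-\eta)k/\theta)=0$, and $\mathrm{mc}\ge\Lambda$ gives $\eta^2k\ge\eta^2\theta\Lambda\ge576\,\ell^3$. □

Since $h\le n^2$, edge connectivity $\omega(\theta^{-2}\log^7n)$ allows $\eta$ and $\rho$ to tend to zero. The threshold is then $(1\pm o(1))\,\theta\,\mathrm{mc}$.

For an arbitrary network, start with the single part $V$. Keep splitting a part as long as its induced subgraph has a cut with fewer than $\Lambda$ links. Let $q\le n$ be the final number of parts.

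**Corollary 2.** *On every network, Theorem 2 holds with probability at least $1-1/n$ and with list length at least $R\big((1+\eta)|C|/\theta+\Lambda(q-1)\big)$.*

*Proof.* Run the predictor in each part that contains a target, keeping the parameters of the whole network, and merge the lists. This is allowed because Section V uses $n$ and $h$ only as upper bounds. Each run fails with probability at most $n^{-2}$.

At most $\Lambda(q-1)$ links join different parts. Deleting these links, together with an optimal set in each part, shows that the guaranteed lengths add up to at least the stated value. □

### C. Complexity of the Attack

For a single target, the optimal set $M$ is a minimum cut and can be found efficiently. In general, a multicut within a factor $O(\log(2h))$ of the minimum can be found in polynomial time [21]. The threshold itself is hard to compute.

**Proposition 1.** *For some $\delta>0$, it is NP-hard to approximate $\mathrm{mc}$ within a factor $1+\delta$, even with three targets and edge connectivity at least $n^{1/4}$.*

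*Proof.* The three-terminal cut problem is APX-hard [24]. Take a connected instance with $n_0$ nodes and $m_0$ links. Replace each node by a clique on $n_0m_0+2$ nodes, and each link by $n_0$ disjoint links between the corresponding cliques. Choose one node in each terminal clique, and let the targets be the three pairs of these nodes.

Splitting a clique costs more than deleting all links between cliques. Hence $\mathrm{mc}$ is $n_0$ times the original optimum. The new graph is $n_0$-edge-connected and has at most $n_0^4$ nodes. □

## V. The Completion Predictor

In this section $G$ is $\Lambda$-edge-connected.

### A. A Certificate for the Noise

Sampling can change the Laplacian of a well-connected graph substantially, because some links may have large effective resistance. We therefore measure the noise against a graph with shortcuts.

**Lemma 1.** *One can compute in polynomial time a weighted graph $Q$ on $V$ such that:*

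1. *$L_G\preceq L_Q$;*
2. *$Q[f]\le2f(E)$ for every pseudometric $f$ on $V$;*
3. *$L_{uv}\preceq(6\ell^2/\Lambda)L_Q$ for all nodes $u\ne v$.*

*Proof.* Take $t=\lfloor\Lambda/2\rfloor\ge\Lambda/3$ link-disjoint spanning trees $T_i$. In $T_i$, pick a centroid, that is, a node whose removal leaves components of at most half the size. Recurse in each component, and join the centroid to the centroids of these components. The new links form a tree $T_i^*$ on $V$ of depth at most $\ell$. Set
$$Q=G+\frac1\ell\sum_iT_i^*.$$
Claim 1 is immediate.

Each link of $T_i^*$ corresponds to a path in $T_i$. The paths from one level of the recursion enter disjoint components and so are link-disjoint. The triangle inequality gives $f(T_i^*)\le\ell f(T_i)$, which proves claim 2.

Any two nodes are joined in $T_i^*$ by at most $2\ell$ links, so Cauchy–Schwarz gives $L_{uv}\preceq2\ell L_{T_i^*}$. Summing over $i$ gives $tL_{uv}\preceq2\ell^2L_Q$, which proves claim 3. □

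**Lemma 2.** *Let $N=\sum_{e\in E}(z_e-\theta)L_e$. With probability at least $1-n^{-2}$,*
$$-\varepsilon L_Q\preceq N\preceq\varepsilon L_Q.\tag{1}$$

*Proof.* Let $P$ be the square root of the pseudoinverse of $L_Q$, and put $B_e=PL_eP$ and $r=6\ell^2/\Lambda$. By Lemma 1, $0\preceq B_e\preceq rI$ and $\sum_eB_e\preceq I$.

Apply the matrix Hoeffding inequality to $Z_e=(z_e-\theta)B_e$ with $A_e=2B_e$. Since $\|\sum_eA_e^2\|\le4r$,
$$\Pr[\|PNP\|\ge\varepsilon]\le2ne^{-\varepsilon^2/(32r)}\le2ne^{-3\ell}\le n^{-2}.$$
The kernel of $L_Q$ consists of the constant vectors, which $N$ also annihilates. Hence $\|PNP\|\le\varepsilon$ implies (1). □

From now on we assume (1). This event does not involve $C$, and the rest of the argument is deterministic. Taking inner products in (1) shows that every correlation matrix $K$ satisfies
$$\Big|\sum_{e\in E}(z_e-\theta)(1-K_e)\Big|\le\varepsilon\,Q[1-K].\tag{2}$$

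### B. The Algorithm

The predictor works with triples $(X,a,b)$. Here $X$ stands for the matrix of balanced signs, $a$ for the noise, and $b$ for the signs before the attack. Put $\nu=\eta\theta/(\beta(n+m))$. Let $\mathcal F$ be the set of triples that satisfy the following constraints.

**(F1)** $X$ is a correlation matrix and $a,b\in[-1,1]^E$. For all distinct $u,v,w$ and all $s,s'\in\{\pm1\}$,
$$sX_{uv}+s'X_{vw}+ss'X_{uw}\ge-1.$$

**(F2)** For all $e\in E$ and $s\in\{\pm1\}$,
$$a_e-sb_e\le\nu+\begin{cases}\sigma(e)(X_e-s),&e\notin C,\\1-sX_e,&e\in C.\end{cases}$$

**(F3)** $\sum_{e\in E}(a_e-\theta)L_e\preceq\varepsilon L_Q+\nu I$.

**(F4)** With $e=\{u,v\}$ in each term,
$$\sum_{e\in E}\big[(a_e-\theta)(J_{uu}+J_{vv})-(b_e-\theta X_e)(J_{uv}+J_{vu})\big]\succeq-\varepsilon\,L_Q\circ X-\nu I.$$

The set $\mathcal F$ is convex and depends only on the view. The *true triple* $(xx^\top,z,\sigma)$ belongs to it, even with $\nu=0$. Indeed, (F1) and (F2) are checked directly, and (F3) is the upper bound in (1). Constraint (F4) is the lower bound in (1), multiplied on both sides by $\operatorname{diag}(x)$.

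We use $X_p$ as the similarity score of a target $p$, and define its *confidence* as
$$\phi_p(X)=\max\{0,\ |X_p|-1+2\gamma\}\in[0,2\gamma].$$
The predictor looks for the least confident completion.

---

**Algorithm 1** Completion predictor

**Input:** the view and the parameters $\eta,\rho$.

1. Compute $Q$ as in Lemma 1.
2. Find $(X,a,b)\in\mathcal F$ that minimizes $\Psi(X)=\sum_{p\in H}\phi_p(X)^2$ up to additive error $\gamma^4/(4h)$. If no feasible point is found, return the empty list.
3. Sort the targets so that $\phi_1\ge\dots\ge\phi_h$. Let $j_0$ be the number of targets with $\phi_i\ge\gamma$. If $j_0=0$, return the empty list.
4. Choose $j\in\{j_0,\dots,h\}$ maximizing $j\phi_j$.
5. Return the first $j$ targets, predicting $\operatorname{sgn}X_p$ for target $p$.

---

### C. How Far a Completion Can Be from the Truth

Fix any $(X,a,b)\in\mathcal F$, and define
$$Y=X\circ xx^\top,\qquad d_{uv}=\frac{1-Y_{uv}}2,\qquad c_{uv}=1-e^{-\beta d_{uv}}.$$
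By (F1), $Y$ is a correlation matrix and $d$ is a pseudometric with values in $[0,1]$. The function $t\mapsto1-e^{-\beta t}$ is concave, increasing and zero at zero, so $c$ is a pseudometric too.

The value $d_e$ measures how much the completion disagrees with the truth on $e$. The next lemma shows that even a slight disagreement, of order $\beta^{-1}\log(1/\eta)$, costs the attacker nearly the full price $\theta$.

**Lemma 3.** *Every triple in $\mathcal F$ satisfies*
$$(1-\eta/8)\,\theta\,c(E)\le|C|+\eta\theta/4.$$

*Proof.* Fix $t\in[0,\beta]$ and put $g_{uv}=e^{-td_{uv}}$. Expanding with entrywise powers,
$$g=e^{-t/2}\sum_{i\ge0}\frac{(t/2)^i}{i!}\,Y^{\circ i}.$$
So $g$ and $Y\circ g$ are correlation matrices. Products of functions on pairs are taken entrywise below. We have
$$1-Yg=(1-g)+2dg.$$
Thus, with $\Delta=Q[1-g+dg]$,
$$Q[1-Yg]+Q[1-g]=2\Delta.$$

*The noise of the completion.* Write $\alpha_e=a_e-\theta$ and $\omega_e=b_e-\theta X_e$. Take the inner product of (F3) with $g$, and of (F4) with $g\circ xx^\top$. After dividing by two,
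$$\sum_{e\in E}\alpha_e(1-g_e)\le\varepsilon Q[1-g]+\nu n/2,\tag{3}$$
$$\sum_{e\in E}(\alpha_e-\omega_ex_eg_e)\ge-\varepsilon Q[1-Yg]-\nu n/2.\tag{4}$$
Subtracting (3) from (4) gives
$$\sum_{e\in E}(\alpha_e-\omega_ex_e)g_e\ge-2\varepsilon\Delta-\nu n.\tag{5}$$

Now $\alpha_e-\omega_ex_e=a_e-x_eb_e-2\theta d_e$. Apply (F2) with $s=x_e$.

- For $e\notin C$, it gives $a_e-x_eb_e\le\nu-2z_ed_e$.
- For $e\in C$, it gives $a_e-x_eb_e\le\nu+2d_e\le\nu-2z_ed_e+4d_e$.

Substitute these bounds into (5) and use $0\le g_e\le1$:
$$\sum_{e\in E}(z_e+\theta)d_eg_e\le2\sum_{e\in C}d_eg_e+\varepsilon\Delta+\frac{\nu(n+m)}2.\tag{6}$$

*The true noise.* Apply (2) to $Y\circ g$ and to $g$. Since $2dg=(1-Yg)-(1-g)$,
$$\sum_{e\in E}(z_e-\theta)d_eg_e\ge-\varepsilon\Delta.\tag{7}$$
Subtracting (7) from (6) and dividing by two eliminates $z$:
$$\theta\sum_{e\in E}d_eg_e\le\sum_{e\in C}d_eg_e+\varepsilon\Delta+\frac{\nu(n+m)}4.\tag{8}$$

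*Integration.* For every pair of nodes,
$$\int_0^\beta d\,e^{-td}\,\mathrm dt=c,\qquad\int_0^\beta(1-e^{-td})\,\mathrm dt\le\beta c.$$
Integrating (8) over $t\in[0,\beta]$ therefore yields
$$\theta\,c(E)\le c(C)+\varepsilon(\beta+1)Q[c]+\eta\theta/4.$$
We have $c(C)\le|C|$, and $Q[c]\le2c(E)$ by Lemma 1. Finally, $2\varepsilon(\beta+1)\le4\varepsilon\beta=\eta\theta/8$. □

The case $t=0$ of (8) would bound only $d(E)$, the cost of a fractional multicut. The quantity $c(E)$ can instead be rounded to an integral multicut with almost no loss. We do this with the random shifts of [20].

**Lemma 4.** *There is a set $M\subseteq E$ with $|M|\le c(E)/(1-\eta/8)$ such that every target $p$ with $d_p\ge\gamma/2$ is disconnected in $G-M$.*

*Proof.* Let $T$ be the set of endpoints of targets, so $|T|\le2h$. Give each $i\in T$ an independent exponential shift $\delta_i$ of rate $\beta/2$. Assign each node $u$ to the $i\in T$ that maximizes $\delta_i-d_{ui}$. Ties have probability zero. Let $M$ consist of the links whose endpoints are assigned differently.

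Fix a link $\{u,v\}$, and put
$$\tau_i=d_{ui}+\max_{i'\ne i}(\delta_{i'}-d_{ui'}).$$
Node $u$ is assigned to $i$ exactly when $\delta_i>\tau_i$. If $\delta_i>\tau_i+2d_{uv}$, then $v$ is assigned to $i$ as well, by the triangle inequality. Since $\tau_i$ is independent of $\delta_i$,
$$\Pr[\delta_i>\tau_i+2d_{uv}]\ge e^{-\beta d_{uv}}\Pr[\delta_i>\tau_i].$$
Summing over $i$ shows that $\{u,v\}\in M$ with probability at most $c_{uv}$. Hence $\mathbb E|M|\le c(E)$.

If $u\in T$ is assigned to $i$, then $\delta_i-d_{ui}\ge\delta_u\ge0$, so $d_{ui}\le\delta_i$. Therefore, when all shifts are below $\gamma/4$, every target with $d_p\ge\gamma/2$ is separated. This event has probability at least $1-2he^{-\beta\gamma/8}\ge1-\eta/8$. Conditioned on it, the expectation of $|M|$ is at most $c(E)/(1-\eta/8)$, so some outcome has both properties. □

### D. Proof of Theorem 2

Let $(X,a,b)$ be the triple found by Algorithm 1.

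*Length of the list.* Lemmas 3 and 4 give a set $M$ with
$$|M|\le\frac{|C|/\theta+\eta/4}{(1-\eta/8)^2}\le\Big(1+\frac\eta3\Big)\frac{|C|}\theta+\frac\eta3.$$
If $C$ is empty, then $M$ is empty. Otherwise $|C|/\theta\ge1$. In both cases $|M|\le(1+\eta)|C|/\theta$.

At least $R((1+\eta)|C|/\theta)$ targets therefore remain connected in $G-M$. Each of them has $d_p<\gamma/2$, hence $|X_p|>1-\gamma$ and $\phi_p>\gamma$. All of them are listed.

*Accuracy.* Suppose that the list is nonempty. Let $W$ be the total confidence of all targets, so $W\ge\gamma$. Let $W'$ be the total confidence of the targets with $\operatorname{sgn}X_p\ne x_p$. Put
$$S=\sum_{p\in H}\phi_p\operatorname{sgn}(X_p)(x_p-X_p).$$

Move from $(X,a,b)$ a fraction $\tau=\gamma^2/(4h)$ of the way toward the true triple. The new point lies in $\mathcal F$. Each summand of $\Psi$ has derivative $2\phi_p\operatorname{sgn}X_p$, which is 2-Lipschitz in $X_p$. So $\Psi$ increases by at most $2\tau S+4\tau^2h$. By near-optimality, this quantity is at least $-\gamma^4/(4h)$. Hence $S\ge-\gamma^2$.

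A target with $\phi_p>0$ has $|X_p|>1-2\gamma$. It contributes at most $2\gamma\phi_p$ to $S$ if its sign is correct, and at most $-(2-2\gamma)\phi_p$ otherwise. Thus $S\le2\gamma W-2W'$, and
$$W'\le\gamma W+\gamma^2/2\le2\gamma W.$$

Let $A=j\phi_j$ be the maximum found in step 4. The first $j_0$ confidences sum to at most $2\gamma j_0\le2A$, and $\phi_i\le A/i$ for $i>j_0$. So $W\le(2+\ln h)A$. Every listed target has confidence at least $\phi_j>0$. The number of incorrect predictions is therefore at most
$$\frac{W'}{\phi_j}\le2\gamma(2+\ln h)\,j\le\rho j.$$

*Running time.* Since $\Lambda\le n$, the numbers $1/\gamma$, $1/\varepsilon$ and $1/\nu$ are polynomially bounded in $n$. Use the off-diagonal entries of $X$ and the entries of $a$ and $b$ as coordinates. Then $\mathcal F$ lies in a cube and has a polynomial-time separation oracle.

For a sufficiently small $\mu=1/\mathrm{poly}(n)$, the point
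$$(1-\mu)(xx^\top,z,\sigma)+\mu(I,0,0)$$
satisfies the inequalities in (F1) with slack $\mu$, and (F2)–(F4) with slack $\nu/2$. So $\mathcal F$ contains a ball of inverse-polynomial radius. Since $\Psi$ is convex and Lipschitz, the ellipsoid method [25] performs step 2 in polynomial time. □

The attacker of Theorem 1 need not be told the camps on these networks. For $C=\emptyset$, Lemma 3 gives $c_e\le2/7$, and hence $d_e<1/2$, on every link. Any feasible $X$ then reveals all the values $x_e$, and with them the noise $z$.

## VI. Comparison and Limits

### A. Local Similarity Measures

Consider one target $\{u,v\}$ with $s$ common neighbors, so $s\le\mathrm{mc}$. The Signed Common Neighborhood score studied in [3] is
$$\mathrm{SCN}(u,v)=\sum_w\sigma(\{u,w\})\,\sigma(\{w,v\}),$$
where $w$ ranges over the common neighbors. Its terms are independent with mean $\theta^2x_{uv}$. The score can be made zero with $|\mathrm{SCN}(u,v)|$ removals, and
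$$\mathbb E|\mathrm{SCN}(u,v)|\le\theta^2\,\mathrm{mc}+\sqrt{\mathrm{mc}}.$$
On networks of edge connectivity $\omega(\theta^{-2}\log^7n)$, this measure is thus neutralized, in expectation, with at most a fraction $\theta+o(1)$ of the budget needed against Algorithm 1.

### B. The Connectivity Assumption

Fix $\theta<1$. Two examples show that the threshold needs a connectivity assumption.

*A linear additive term is necessary in Corollary 2.* Take $K_{2,n-2}$, with the two nodes $u,v$ of the small side as the target. Then $\mathrm{mc}=n-2$. For uniformly random camps, the signs $\sigma(\{u,w\})$ are uniform and independent of $x_{uv}$ and of the products $\sigma(\{u,w\})\sigma(\{w,v\})$. These products have bias $\theta^2$. Apply the attack of Theorem 1 to the products, removing the sign of $\{w,v\}$ to erase a product. This hides the target with $(\theta^2+o(1))n$ removals, rather than $\theta n$.

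*Logarithmic connectivity is necessary.* Form a chain of cliques of size $\lambda+1$, joining consecutive cliques by $\lambda$ disjoint links. Let the target join the two ends of the chain. Each sign can be generated as $x_e$ with probability $\theta$ and as a fair coin otherwise. Suppose that $\lambda\le\kappa\ln n$ for a constant $\kappa$ with $\kappa\ln\frac1{1-\theta}<1$. Then, with probability $1-o(1)$, all links between some two consecutive cliques carry fair coins. No predictor beats guessing by more than $o(1)$, even without an attack.

For a bounded number of targets and fixed $\theta,\eta,\rho$, logarithmic connectivity is also sufficient if computation is unlimited.

**Proposition 2.** *Without the bound on running time, Theorem 2 holds with $\Lambda$ replaced by $\lceil16\varepsilon^{-2}\ln n\rceil$.*

*Proof.* Call $z'\in\{\pm1\}^E$ *typical* if $|\sum_{e\in S}(z'_e-\theta)|\le\varepsilon|S|$ for every cut $S$. A $\lambda$-edge-connected graph has at most $n^{2i}$ cuts of size at most $i\lambda$, for each integer $i\ge1$ [26]. By Hoeffding's inequality and a union bound, $z$ is typical with probability at least $1-n^{-2}$.

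Take $Q=G$. Let $\mathcal F$ be the convex hull of the triples $(x'x'^\top,z',(z'_ex'_e)_e)$, where $x'\in\{\pm1\}^V$, $z'$ is typical, and $z'_ex'_e=\sigma(e)$ outside $C$. This set contains the true triple and satisfies (F1) and (F2).

The matrices $g$ and $Y\circ g$ in Lemma 3 are now averages of matrices $yy^\top$ with $y\in\{\pm1\}^V$. For a single such matrix and a single generating triple, (2), (3) and (4) follow from typicality. They extend to averages because they are affine in the triple and in the test matrix separately. The rest of the proof is unchanged. □

We do not know whether a polynomial-time predictor reaches the threshold at this connectivity. We have not optimized the constants, and our results are asymptotic, so we make no claim about the sparse datasets used in [3].
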